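# The "Minkowski content"-based estimator without third moments: a sharp lower bound on the overlap of second-order Poisson hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For germ-grain models of hypersurfaces with positive reach in $\mathbb R^d$, Camerlenghi and Villa expressed the first-order bias of the "Minkowski content"-based estimator of the mean density, and hence its optimal bandwidth, through the first two factorial moment measures. Their proof needs a hypothesis on the third one. We show that this hypothesis cannot be removed. Keeping their other assumptions, we then determine how wrong the formula can be when the first two moment measures are those of a Poisson process. At almost every point where no $j$-dimensional subspace contains more than a fraction $j/d$ of the normals, the part of the bias due to overlapping grains lies asymptotically between $1-1/d$ and $1$ times its Boolean value. Every factor in $(1-1/d,1]$ is attained by a stationary model with $d$ normal directions, and we also find the best constant for unbalanced normals. The proof rests on a description of the overlap through the junctions of the grains, and on a trigonometric inequality for concurrent lines. For transversal grains this description gives the first-order bias almost everywhere, with no Poisson or third moment assumption.

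**Keywords:** mean density, germ-grain model, Minkowski content, factorial moment measure, rose of directions

**AMS Classification:** Primary 60D05; Secondary 62G07, 28A75, 52C35

## 1 Introduction

The mean density $\lambda(x)$ of a random system $\Theta$ of curves in the plane, or of hypersurfaces in $\mathbb R^d$, can be estimated by recording which members of an i.i.d. sample $\Theta^1,\dots,\Theta^N$ meet a small ball:
$$\widehat\lambda_{N,r}(x):=\frac1{2Nr}\sum_{i=1}^N\mathbf 1_{\Theta^i\cap B_r(x)\ne\emptyset}.$$
This "Minkowski content"-based estimator was introduced by Villa (see [20]). Its optimal bandwidth was found in [5] for homogeneous Boolean models and in [7] for general germ-grain models. Its large and moderate deviations were studied in [6].

According to [7, Theorem 4], the bias is
$$(\mathcal A_1(x)-\mathcal A_3(x))\,r+o(r).\tag{1}$$
Here $\mathcal A_1$ comes from the edges of single grains, and $\mathcal A_3$ from the overlap of different enlarged grains. Both depend only on the first two factorial moment measures. The theorem nevertheless assumes a condition, (M4), on the third one, which the authors remark appears to be necessary. Our goal is to find what remains of (1) without it.

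Suppose that the first two moment measures are Poisson, so that $\mathcal A_3=\lambda^2$. A point covered by $k$ enlarged grains is counted $k-1$ times too often by the first moment, whereas the second moment subtracts $\binom k2$. Since $k$ is unbounded, one might expect the true overlap coefficient to range over all of $[0,\lambda^2]$. Geometry prevents this. If no $j$-dimensional subspace contains more than a fraction $j/d$ of the normals, then almost everywhere all limit values of the coefficient lie in
$$\Big[\Big(1-\frac1d\Big)\lambda^2,\ \lambda^2\Big],$$
and no smaller closed interval will do (Theorems 5 and 6). For example, for second-order Poisson models of isotropic smooth closed curves in the plane, the bandwidth of [7] loses asymptotically less than 20% in mean square error against any vanishing bandwidth. The examples proving sharpness have finitely many normal directions. For planar models whose normal directions have no atoms, we only locate the best constant between $1/2$ and $6/\pi^2$.

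The closest earlier result is [7, Theorem 4] itself. Last and Schassberger [17] computed the second derivative of the spherical contact distribution for stationary models with smooth convex grains, under regularity assumptions. Non-Poisson processes with Poisson second moments go back to Kallenberg [15] and to Baddeley and Silverman [2]. We use the lattice process of the former and the independent cells of the latter. Our condition on the normals is the one in Langer's inequality for line arrangements [16, Proposition 11.3.1] and in its extension by de Borbon and Panov [8, 9]. Those results concern multiplicities in finite arrangements, and [9] also uses a linear change of metric to balance the normals. Here the quantity to be bounded depends on the Euclidean angles at each junction, so it changes with the metric. Lemma 3 overcomes this difficulty.

The paper is organized as follows. Section 2 fixes the notation and assumptions. Section 3 treats general second moment measures. Section 4 contains the sharp bound and its consequences for the bandwidth. Section 5 gives two further examples. The proofs are in Section 6, and the balancing of the normals is in the Appendix.

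## 2 Basics and notation

Let $d\ge2$. We write $\mathcal H^n$ for Hausdorff measure, $B_r(x)$ and $U_r(x)$ for closed and open balls, $b_n$ for the volume of the unit ball of $\mathbb R^n$, and $A_{\oplus r}$ for the parallel set of $A$. Let $\mathbf P$ be the space of lines through the origin, each represented by either of its unit vectors. The sine of the angle between two lines or nonzero vectors is denoted by $[u,v]$.

As in [7], let
$$\Theta=\bigcup_{(y_i,s_i)\in\Psi}X_i,\qquad X_i=y_i+Z(s_i),$$
where $\Psi$ is a marked point process with mark space $\mathbf K$, and each $Z(s)$ is a compact set of dimension $d-1$ containing the origin. The intensity measure of $\Psi$ is $f(y,s)\,dy\,Q(ds)$, and its second factorial moment measure is $g(y,s,y',t)\,dy\,dy'\,Q_{[2]}(d(s,t))$. We call $\Psi$ *second-order Poisson* if $g=f\otimes f$ and $Q_{[2]}=Q\otimes Q$.

The following assumptions of [7] are in force throughout. In them $K$ is an arbitrary compact set and $K_s:=K_{\oplus\operatorname{diam}Z(s)}$.

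**(R)** The reaches of the $Z(s)$ have a positive lower bound. There are $\gamma>0$ and closed sets $\Xi(s)\supseteq Z(s)$ such that $\mathcal H^{d-1}(\Xi(s))$ is $Q$-integrable and $\mathcal H^{d-1}(\Xi(s)\cap B_r(a))\ge\gamma r^{d-1}$ for $a\in Z(s)$, $0<r<1$.

**(M2)** Each $f(\cdot,s)$ is $C^1$. The supremum of $f+|\nabla f|$ over $K_s$, multiplied by the total variation of any curvature measure of $\Xi(s)$, is $Q$-integrable.

**($\overline{A3}$)** Each $g(\cdot,s,\cdot,t)$ is continuous. Its supremum over $K_s\times K_t$, multiplied by $\mathcal H^{d-1}(\Xi(s))\mathcal H^{d-1}(\Xi(t))$, is $Q_{[2]}$-integrable.

We do **not** assume (M4). That condition requires the third factorial moment measure to have the form $h\,dy_1dy_2dy_3\,dQ_{[3]}$, with $h$ continuous in two of the germs and suitably dominated. When the measure has this form with $h$ merely measurable, we call it *absolutely continuous*.

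By [18, Theorem 7.5], $Z(s)$ has a relatively open *regular part* $Z^\circ(s)$ which is a $C^{1,1}$ hypersurface, and the rest of $Z(s)$ is $\mathcal H^{d-1}$-null. Let $u_s(a)\in\mathbf P$ be the normal at $a\in Z^\circ(s)$. For Borel sets $B\subset\mathbf P$ and $B'\subset\mathbf P^2$, put
$$\lambda(x)\mathcal R_x(B):=\int_{\mathbf K}\int_{Z^\circ(s)}\mathbf 1_B(u_s(a))f(x-a,s)\,\mathcal H^{d-1}(da)\,Q(ds),$$
$$\Gamma_x(B'):=\int_{\mathbf K^2}\int_{Z^\circ(s)}\int_{Z^\circ(t)}\mathbf 1_{B'}(u_s(a),u_t(b))\,g(x-a,s,x-b,t)\,\mathcal H^{d-1}(db)\mathcal H^{d-1}(da)\,dQ_{[2]}.$$
The total mass $\lambda(x)$ of the first measure is the mean density. When it is positive, the probability $\mathcal R_x$ is the *rose of normals* at $x$. The coefficient in (1) is $\mathcal A_3(x)=\Gamma_x(\mathbf P^2)$, which is locally bounded by ($\overline{A3}$). The part due to parallel pairs is
$$\mathcal A_\parallel(x):=\Gamma_x(\{u=v\}).$$
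We say that the grains are *transversal at $x$* if $\mathcal A_\parallel(x)=0$.

Let $Y_r(x)$ be the number of grains meeting $B_r(x)$. For every $x$, as $r\downarrow0$,
$$\mathbb EY_r(x)=2r\lambda(x)+2r^2\mathcal A_1(x)+o(r^2),\qquad \mathbb E\binom{Y_r(x)}2=2r^2\mathcal A_3(x)+o(r^2),\tag{2}$$
where, $\Phi_{d-2}$ being Federer's curvature measure,
$$\mathcal A_1(x)=\frac\pi2\int_{\mathbf K}\int_{Z(s)}f(x-a,s)\,\Phi_{d-2}(Z(s);da)\,Q(ds).$$
Both expansions are established, without using (M4), in the proofs of [7, Theorems 3 and 4]. In particular, almost surely each bounded set meets finitely many grains.

Define the *overlap coefficient*
$$\mathcal O_r(x):=\frac{\mathbb E(Y_r(x)-1)_+}{2r^2}.$$
Since $\mathbf 1_{Y\ge1}=Y-(Y-1)_+$, we obtain
$$\operatorname{Bias}\widehat\lambda_{N,r}(x)=(\mathcal A_1(x)-\mathcal O_r(x))\,r+o(r),\qquad \operatorname{Var}\widehat\lambda_{N,r}(x)=\frac{\lambda(x)+o(1)}{2Nr}.\tag{3}$$
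Thus (1) is equivalent to $\mathcal O_r(x)\to\mathcal A_3(x)$.

## 3 Bias without third moments: the general case

### 3.1 Junctions

A *star* is a finite set $S\subset\mathbf P$ of $k\ge2$ lines lying in a common two-dimensional plane $E_S$. Let $\alpha_1,\dots,\alpha_k$ be the angles between cyclically consecutive lines, so that $\sum\alpha_i=\pi$, and put
$$C(S):=\sum_{i=1}^k\cot\frac{\alpha_i}2.$$
Sums over $u\ne v\in S$ always run over ordered pairs.

The *junction set* $J$ consists of the points lying in the regular parts $X_i^\circ$ of at least two grains. For $z\in J$, let $S(z)$ be the set of normals at $z$ of the regular parts containing $z$.

**Lemma 1** *Almost surely $J$ has locally finite $\mathcal H^{d-2}$-measure and, for $\mathcal H^{d-2}$-a.e. $z\in J$, the set $S(z)$ is a star and $J$ has approximate tangent space $E_{S(z)}^\perp$ at $z$. There is a kernel $\rho_x$ on the space of stars, of total mass at most $\mathcal A_3(x)$, such that*
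$$\mathbb E\int_JG(z,S(z))\,\mathcal H^{d-2}(dz)=\iint G(x,S)\,\rho_x(dS)\,dx\tag{4}$$
*for measurable $G\ge0$. For each measurable $F\ge0$ on $\mathbf P^2$ and a.e. $x$,*
$$\int\sum_{u\ne v\in S}\frac{F(u,v)}{[u,v]}\,\rho_x(dS)=\int_{\{u\ne v\}}F\,d\Gamma_x.\tag{5}$$

*Proof.* See Section 6. □

The contribution of the junctions to the overlap turns out to be
$$\mathcal A_\star(x):=\int C(S)\,\rho_x(dS).$$

**Theorem 2** *For a.e. $x$,*
$$\mathcal A_\star(x)\le\liminf_{r\downarrow0}\mathcal O_r(x)\le\limsup_{r\downarrow0}\mathcal O_r(x)\le\mathcal A_\star(x)+\mathcal A_\parallel(x)\le\mathcal A_3(x).\tag{6}$$
*At almost every point where the grains are transversal, the following hold.*

*a) The bias is $(\mathcal A_1(x)-\mathcal A_\star(x))r+o(r)$.*

*b) Formula (1) holds if and only if $\rho_x(\#S\ge3)=0$.*

*c) Formula (1) holds if the third factorial moment measure is absolutely continuous.*

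*Proof.* See Section 6. □

### 3.2 A lower bound from second moments

Second moments do not determine $\rho_x$, but by (5) they determine the integral of any sum over pairs. We therefore bound $C(S)$ from below by such sums.

**Lemma 3** *For every star $S$ and every invertible linear map $A$ of $\mathbb R^d$,*
$$C(S)\ge\sum_{u\ne v\in S}\frac{[Au,Av]^2}{[u,v]}.\tag{7}$$

*Proof.* See Section 6. □

When $A$ is the identity and the $k$ lines are equally spaced, both sides equal $k\cot(\pi/2k)$.

**Theorem 4** *For a.e. $x$,*
$$\liminf_{r\downarrow0}\mathcal O_r(x)\ge\mathcal A_\star(x)\ge\sup_{A\in GL(d)}\int[Au,Av]^2\,\Gamma_x(du,dv).$$

*Proof.* Integrate (7) against $\rho_x$, and apply (5) with $F(u,v)=[Au,Av]^2$, which vanishes on the diagonal. Together with (6), this gives the bound for a countable dense set of maps $A$, outside one null set. The last integral is continuous in $A$. □

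## 4 Optimal bandwidth: the second-order Poisson case

### 4.1 The range of the overlap coefficient

If $\Psi$ is second-order Poisson and $\lambda(x)>0$, then $\Gamma_x=\lambda(x)^2\,\mathcal R_x\otimes\mathcal R_x$. Hence $\mathcal A_3=\lambda^2$, and transversality means that $\mathcal R_x$ has no atoms.

Let $p=(p_1,\dots,p_d)$ satisfy $p_1\ge\dots\ge p_d\ge0$ and $\sum p_i=1$, and write $|p|^2=\sum p_i^2$. We call a probability $\mathcal R$ on $\mathbf P$ *$p$-balanced* if
$$\mathcal R(\{u:u\subset L\})\le p_1+\dots+p_{\dim L}\qquad\text{for every linear subspace }L.$$
A rose with a density is $p$-balanced for $p=(1/d,\dots,1/d)$, and then $|p|^2=1/d$. In the plane, one may take for $p_1$ the larger of $1/2$ and the mass of the largest atom.

**Theorem 5** *Let $\Psi$ be second-order Poisson. For a.e. $x$ with $\lambda(x)>0$, and every $p$ such that $\mathcal R_x$ is $p$-balanced,*
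$$(1-|p|^2)\,\lambda(x)^2\le\liminf_{r\downarrow0}\mathcal O_r(x)\le\limsup_{r\downarrow0}\mathcal O_r(x)\le\lambda(x)^2.\tag{8}$$
*If $\Psi$ is stationary, there are no exceptional points.*

*Proof.* The upper bound is part of (6). Lemma 13 in the Appendix gives
$$\sup_A\iint[Au,Av]^2\,\mathcal R_x(du)\mathcal R_x(dv)\ge1-|p|^2,$$
so the lower bound follows from Theorem 4. In the stationary case none of the quantities depends on $x$. □

The constant is best possible for every dimension, every $p$ and every value of the mean density.

**Theorem 6** *Let $p$ be as above, $c>0$ and $\theta\in(1-|p|^2,1]$. There is a stationary second-order Poisson model satisfying (R), (M2) and ($\overline{A3}$) such that:*

*a) its grains are unit $(d-1)$-cubes, $\lambda=c$, $\mathcal A_1=\pi(d-1)c/2$, and its rose is the $p$-balanced measure $\sum p_i\delta_{e_i}$;*

*b) its factorial moment measures of all orders are locally finite and absolutely continuous;*

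*c) $\mathcal O_r(x)\to\theta\lambda^2$ for every $x$.*

*Proof.* See Section 6. □

### 4.2 Consequences for the bandwidth

For second-order Poisson models with $\mathcal A_1\ne\lambda^2$, the bandwidth prescribed in [7, Section 3.2] is
$$r_N^o=\Big(\frac{\lambda}{4N(\lambda^2-\mathcal A_1)^2}\Big)^{1/3},$$
where we omit $x$. Put $e_N:=(\lambda^2-\mathcal A_1)^2(r^o_N)^2$, a constant multiple of $N^{-2/3}$. Let $MSE_N(r)$ be the mean square error of $\widehat\lambda_{N,r}(x)$.

**Corollary 7** *Let $\Psi$ be second-order Poisson. Let $x$ be a point with $\lambda>0$ at which (6) and (8) hold, and suppose that $\mathcal A_1<(1-|p|^2)\lambda^2$. Put*
$$\tau:=\frac{(1-|p|^2)\lambda^2-\mathcal A_1}{\lambda^2-\mathcal A_1}.$$
*Then, for every sequence of bandwidths $r_N\to0$,*
$$\liminf_N\frac{MSE_N(r_N)}{e_N}\ge3\tau^{2/3},\qquad \limsup_N\frac{MSE_N(r_N^o)}{MSE_N(r_N)}\le\tau^{-2/3}.$$
*If $\mathcal R_x$ has no atoms, the second bound improves to $(2+\tau^2)/(3\tau^{2/3})$.*

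*Proof.* Write $r_N=t_Nr_N^o$ and $\tau_N=(\mathcal O_{r_N}-\mathcal A_1)/(\lambda^2-\mathcal A_1)$. By (8), the limit points of $\tau_N$ lie in $[\tau,1]$. By (3),
$$MSE_N(r_N)=e_N\,(\tau_N^2t_N^2+2/t_N)(1+o(1)).$$
Both bounds follow from $\min_{t>0}(s^2t^2+2/t)=3s^{2/3}$. If there are no atoms, (6) shows that $\tau_N$ has a limit $s\in[\tau,1]$ independent of the sequence. The limsup of the ratio is then at most $(2+s^2)/(3s^{2/3})$, which decreases on $(0,1]$. □

For closed $C^2$ hypersurfaces the two sides cancel in $\Phi_{d-2}$, so $\mathcal A_1=0$. If the rose also has a density, then $\tau=1-1/d$. The loss factor is then below $1.2$ in the plane and below $1.07$ in $\mathbb R^3$.

**Remark 8** The threshold on $\mathcal A_1$ cannot be raised. Given $\theta\in(1-|p|^2,1)$, choose $c$ in Theorem 6 so that $\mathcal A_1=\theta\lambda^2$. The bias is then $o(r)$, and $MSE_N(tr_N^o)/e_N\to2/t$ for each fixed $t$. Letting $t=t_N\to\infty$ slowly gives bandwidths $r_N\to0$ with $MSE_N(r_N^o)/MSE_N(r_N)\to\infty$.

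## 5 Concluding remarks and examples

The models of Theorem 6 violate (1) through clusters of parallel grains. They show that transversality is needed in Theorem 2 c). The next example shows that transversality alone does not give (1) either. It is obtained by cutting segments from Kallenberg's line process [15]. The constant $6/\pi^2$ has the same origin as in the gap distribution of Elkies and McMullen [11] (see also [10]).

**Proposition 9** *For each $\varepsilon\in(0,1/2]$ there is a second-order Poisson segment process in $\mathbb R^2$, satisfying (R), (M2) and ($\overline{A3}$), with the following property. On the strip $|x_1|\le1$, $\lambda$ is a positive constant, $\mathcal A_1=0$, the rose has no atoms, and*
$$\operatorname{Bias}\widehat\lambda_{N,r}(x)=-\theta\lambda^2r\qquad(0<r<1/12)$$
*for a constant $\theta\in[6/\pi^2,\,6/\pi^2+\varepsilon^2]$.*

*Proof.* See Section 6. □

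For planar roses without atoms, the best constant in (8) therefore lies in $[1/2,6/\pi^2]$. We have not determined it.

**Remark 10** Exceptional points do occur in Theorem 5. Take $f=1$, marks $u$ uniform on the unit sphere, and $Z(u)=B_1(0)\cap u^\perp$. Choose $\delta$ so that
$$W=\{(y,u):|\langle y,u\rangle|<\delta,\ |y-\langle y,u\rangle u|<2\}$$
has intensity measure $1$. Outside $W$, let $\Psi$ be Poisson. Inside $W$, independently, take the process $\eta$ of Lemma 12 below, rotate it uniformly modulo $1$, and rescale it to $(-\delta,\delta)$ to obtain the values of $\langle y,u\rangle$. Choose the remaining coordinates independently and uniformly.

This model is second-order Poisson with a uniform rose. For small $r$, $Y_r(0)$ is at most the number of points of $\eta$ in a uniformly placed arc of length $r/\delta$. Arcs containing $0$ contribute $O(r^3)$ to $\mathbb E(Y_r(0)-1)_+$, and the others contribute $o(r^2)$ by Lemma 12. Hence $\mathcal O_r(0)\to0$.

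## 6 Proofs of the main results

### Proof of Lemma 1

We first recall the translative Poincaré formula. Let $M_1,M_2$ be $C^1$ hypersurfaces with normals $u,v$, and consider the map $(a,b)\mapsto a-b$ on $M_1\times M_2$. Its differential composed with its adjoint is the sum of the two tangent projections, so its Jacobian is $2^{(d-2)/2}[u(a),v(b)]$. Its fibre over $\xi$ is similar to $M_1\cap(\xi+M_2)$, with ratio $\sqrt2$. The coarea formula [12, 3.2.22] gives, for measurable $G\ge0$,
$$\int_{\mathbb R^d}\int_{M_1\cap(\xi+M_2)}G(a,a-\xi)\,\mathcal H^{d-2}(da)\,d\xi=\int_{M_1}\int_{M_2}G(a,b)\,[u(a),v(b)]\,\mathcal H^{d-1}(db)\mathcal H^{d-1}(da).\tag{9}$$

Write $u_i(z)$ for the normal of $X_i^\circ$ at $z$. Apply Campbell's formula for pairs, then (9) with $\xi=y'-y$, and then substitute $x=y+a$. This yields
$$\mathbb E\sum_{i\ne j}\int_{X_i^\circ\cap X_j^\circ}G(z,u_i(z),u_j(z))\,\mathcal H^{d-2}(dz)=\iint G(x,u,v)\,[u,v]\,\Gamma_x(du,dv)\,dx.\tag{10}$$

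Taking $G=\mathbf 1_B(x)$ shows that $\mathbb E\mathcal H^{d-2}(J\cap B)\le\int_B\mathcal A_3$. Taking $G=\mathbf 1_{u=v}$ shows that, almost surely, different grains have different normals at almost every point of $J$.

Up to a null set, $J$ is therefore a countable union of transversal intersections, which are $C^1$ manifolds of dimension $d-2$. By [1, Theorem 2.83 and Proposition 2.85], at almost every $z\in J$ there is a $(d-2)$-dimensional subspace $T_z$ such that
$$\mathcal H^{d-2}|_{(J-z)/t}\longrightarrow\mathcal H^{d-2}|_{T_z}\quad\text{vaguely as }t\downarrow0,\tag{11}$$
and $T_z$ is the tangent space of each of these manifolds through $z$. Every line of $S(z)$ thus lies in the plane $T_z^\perp$. (For $d=2$, $J$ is locally finite and these assertions are immediate.)

Disintegrating the mean measure of $(z,S(z))$ gives (4). Formula (5) follows from (4) and (10) with $G=\mathbf 1_B(x)\mathbf 1_{u\ne v}F(u,v)/[u,v]$, since $B$ is arbitrary. □

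### Proof of Theorem 2

For a star $S$ and $w\in\mathbb R^d$, put $n_S(w):=\#\{u\in S:|\langle w,u\rangle|<1\}$. This is lower semicontinuous in $w$, and depends only on the projection of $w$ onto $E_S$.

**Lemma 11** *Let $\psi:\mathbb N_0\to[0,\infty)$ be nondecreasing, with $\psi(0)=\psi(1)=0$. For a.e. $x$,*
$$\liminf_{r\downarrow0}\frac{\mathbb E\psi(Y_r(x))}{r^2}\ge\int\!\!\int_{E_S}\psi(n_S(w))\,\mathcal H^2(dw)\,\rho_x(dS).$$

*Proof.* Fix $M\in\mathbb N$ and put $\kappa=1+1/M$. Let $J_m$ be the set of $z\in J$ such that $S(z)$ is a star and, for all $0<r<1/m$ and $x\in U_{Mr}(z)$,
$$Y_r(x)\ge n_{S(z)}\big(\kappa(z-x)/r\big),\qquad \mathcal H^{d-2}(J\cap U_{Mr}(x))\le\kappa\, b_{d-2}(Mr)^{d-2}.\tag{12}$$
By semicontinuity, each inequality fails on an open set of pairs $(r,x)$. It suffices to test rational pairs, so $J_m$ is measurable.

The sets $J_m$ increase to almost all of $J$. The first inequality in (12) holds for small $r$ because each of the finitely many tangent hyperplanes at $z$ stays, inside $U_{Mr}(z)$, within $o(r)$ of its grain. Suppose that the second fails along sequences $r_l\to0$ and $x_l$. We may assume $(x_l-z)/(Mr_l)\to w$. Then (11) gives $\mathcal H^{d-2}(T_z\cap B_{1+\delta}(w))\ge\kappa b_{d-2}$ for every $\delta>0$, which is impossible.

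Consequently, if $J$ is replaced by $J_m$ in (4), the kernel becomes $\rho^m_x(dS)=\chi_m(x,S)\rho_x(dS)$, where $0\le\chi_m\uparrow1$ almost everywhere.

For any $x$ and $r<1/m$, (12) gives
$$\kappa\, b_{d-2}(Mr)^{d-2}\,\psi(Y_r(x))\ge\int_{J_m\cap U_{Mr}(x)}\psi\big(n_{S(z)}(\kappa(z-x)/r)\big)\,\mathcal H^{d-2}(dz).\tag{13}$$
Extend $\psi$ by linear interpolation, and set
$$F_m(w,S):=\mathbf 1_{\#S\le m}\,\psi\Big(\sum_{u\in S}\min\{1,\,m(1-\kappa|\langle w,u\rangle|)_+\}\Big),\qquad G_m(x,w):=\int F_m(w,S)\,\rho_x^m(dS).$$
Then $F_m(w,S)\uparrow\psi(n_S(\kappa w))$. Taking expectations in (13) and substituting $z=x+rw$, we get
$$\frac{\mathbb E\psi(Y_r(x))}{r^2}\ge\frac1{\kappa\, b_{d-2}M^{d-2}}\int_{U_M(0)}G_m(x+rw,w)\,dw.$$

Since $\mathcal A_3$ is locally bounded, $G_m$ is bounded and Lipschitz in $w$, locally uniformly in $x$. Almost every $x$ is a Lebesgue point of $G_m(\cdot,w)$ for all rational $w$. At such a point the last integral tends to $\int_{U_M(0)}G_m(x,w)\,dw$. To see this, split $U_M(0)$ into finitely many small pieces and freeze the second argument at a nearby rational point on each piece.

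Now let $m\to\infty$ and integrate out the component of $w$ orthogonal to $E_S$. For a.e. $x$, the liminf is at least
$$\frac1\kappa\int\!\!\int_{E_S\cap U_M(0)}\psi(n_S(\kappa w))\Big(1-\frac{|w|^2}{M^2}\Big)^{(d-2)/2}\mathcal H^2(dw)\,\rho_x(dS).$$
Letting $M\to\infty$ and using Fatou's lemma proves the claim. □

We apply the lemma to $\psi_1(k)=(k-1)_+$ and $\psi_2(k)=\binom k2-(k-1)_+$. Both are nondecreasing, and $\psi_2(k)>0$ exactly when $k\ge3$.

Let $K_i$ be the set of $w\in E_S$ such that $|\langle w,u\rangle|<1$ for every line $u$ in the $i$-th closed angular gap of $S$. When $|w|\ge1$, the lines $u\subset E_S$ with $|\langle w,u\rangle|<1$ form a proper arc, which contains exactly $(n_S(w)-1)_+$ whole gaps. When $|w|<1$, every gap qualifies. So $\psi_1(n_S)=\sum_i\mathbf 1_{K_i}-\mathbf 1_{U_1(0)}$ on $E_S$. In polar coordinates,
$$\mathcal H^2(K_i)=\alpha_i+2\int_0^{(\pi-\alpha_i)/2}\frac{d\phi}{\cos^2\phi}=\alpha_i+2\cot\frac{\alpha_i}2.$$
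Also, two strips of width $2$ with normals $u\ne v$ meet in area $4/[u,v]$. With $D(S):=\sum_{u\ne v\in S}1/[u,v]$, it follows that
$$\int_{E_S}\psi_1(n_S)\,d\mathcal H^2=2C(S),\qquad\int_{E_S}\psi_2(n_S)\,d\mathcal H^2=2D(S)-2C(S).$$
In particular $C(S)\le D(S)$, with equality exactly when $\#S=2$.

By (5), $\int D\,d\rho_x=\mathcal A_3(x)-\mathcal A_\parallel(x)$, which gives the last inequality in (6). Lemma 11 for $\psi_1$ gives the first. Lemma 11 for $\psi_2$, together with (2), gives
$$\limsup_{r\downarrow0}\mathcal O_r(x)\le\mathcal A_3(x)-\int(D-C)\,d\rho_x=\mathcal A_\parallel(x)+\mathcal A_\star(x).$$
This proves (6). Assertion a) follows from (3), and b) from the equality case of $C\le D$.

For c), fix three marks. By (9), for almost all positions of the first two grains, $X_1^\circ\cap X_2^\circ$ has finite $\mathcal H^{d-2}$-measure. The third grain is Lebesgue null, so by Fubini's theorem almost all its translates meet this intersection in an $\mathcal H^{d-2}$-null set. Campbell's formula for triples then gives $\rho_x(\#S\ge3)=0$ for a.e. $x$. □

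### Proof of Lemma 3

*Step 1: change of variables.* Restricting $A$ to $E_S$ and composing it with a similarity, we may assume that $d=2$ and $\det A=1$. Write $e(\phi)=(\cos\phi,\sin\phi)$. Let the lines of $AS$ be spanned by $e(\phi_1),\dots,e(\phi_k)$, where $\phi_1<\dots<\phi_k<\phi_{k+1}:=\phi_1+\pi$. Put
$$\beta_i=\phi_{i+1}-\phi_i\in(0,\pi),\qquad w_i=A^{-1}e(\phi_i),\qquad a_i=|w_i|.$$
The $w_i$ span the lines of $S$ in cyclic order, and $\alpha_i$ is the angle from $w_i$ to $w_{i+1}$. Since $a_ia_j[w_i,w_j]=|\sin(\phi_i-\phi_j)|$, the right side of (7) equals
$$H:=\sum_{i,j=1}^ka_ia_j|\sin(\phi_i-\phi_j)|,$$
while
$$\cot\frac{\alpha_i}2=\frac{1+\cos\alpha_i}{\sin\alpha_i}=\frac{a_ia_{i+1}+\langle w_i,w_{i+1}\rangle}{\sin\beta_i}.$$

As for any symmetric bilinear form on the plane, there are constants $c_0,c_1,\omega$ with
$$\langle A^{-1}e(\phi),A^{-1}e(\phi')\rangle=c_0\cos(\phi-\phi')+c_1\cos(\phi+\phi'+\omega).$$
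Hence $\frac12(a_i^2+a_{i+1}^2)=c_0+c_1\cos(\phi_i+\phi_{i+1}+\omega)\cos\beta_i$, and
$$\frac{\langle w_i,w_{i+1}\rangle-\frac12(a_i^2+a_{i+1}^2)\cos\beta_i}{\sin\beta_i}=\frac{c_1}2\big(\sin(2\phi_{i+1}+\omega)-\sin(2\phi_i+\omega)\big).$$
The right sides sum to zero. Therefore
$$C(S)=\sum_{i=1}^k\frac{a_ia_{i+1}+\frac12(a_i^2+a_{i+1}^2)\cos\beta_i}{\sin\beta_i}.\tag{14}$$

*Step 2: a quadratic form.* Let $V$ be the space of $\pi$-periodic functions that satisfy $F''+F=0$ on each interval $(\phi_i,\phi_{i+1})$, with jumps allowed at the $\phi_i$. Let $V_c$ be the subspace of continuous ones. Derivatives are taken piecewise. Consider the symmetric form
$$q(F_1,F_2):=\frac12\sum_i\int_{\phi_i}^{\phi_{i+1}}(F_1F_2-F_1'F_2')=-\frac12\sum_i\big[F_1'F_2\big]_{\phi_i+}^{\phi_{i+1}-}.\tag{15}$$
Since $0<\beta_i<\pi$, an element $F_1\in V$ is determined by its end values $x_i=F_1(\phi_i+)$ and $y_i=F_1(\phi_{i+1}-)$, which can be prescribed freely. Its derivatives at these ends are $(y_i-x_i\cos\beta_i)/\sin\beta_i$ and $(y_i\cos\beta_i-x_i)/\sin\beta_i$. So
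$$q(F_1,F_1)=\sum_i\frac{x_iy_i-\frac12(x_i^2+y_i^2)\cos\beta_i}{\sin\beta_i}.\tag{16}$$

Let $\sigma=|\sin|$ and $F(\phi):=\sum_ja_j\sigma(\phi-\phi_j)$. Then $F\in V_c$, and $F'\in V$ jumps by $2a_i$ at $\phi_i$. From (15), for every $F_2\in V_c$,
$$q(F,F_2)=\sum_ia_iF_2(\phi_i),\qquad q(F',F_2)=0,\qquad q(F',F')=-q(F,F)=-H.\tag{17}$$
The middle identity holds because $(F')'=-F$ is continuous, so that the boundary terms cancel.

Let $G\in V_c$ interpolate the midpoints of the jumps of $F'$, that is,
$$G(\phi_i)=\sum_{j\ne i}a_j\sigma'(\phi_i-\phi_j).$$
On $(\phi_i,\phi_{i+1})$, the function $F'-G$ has end values $a_i$ and $-a_{i+1}$. By (14), (16) and (17),
$$C(S)=-q(F'-G,F'-G)=H-q(G,G).$$

It remains to prove that $q(G,G)\le0$. Since $\sigma'$ is odd,
$$q(F,G)=\sum_{i\ne j}a_ia_j\sigma'(\phi_i-\phi_j)=0.$$
Choose $t$ so that $G-tF$ has mean zero, which is possible since $F>0$. This function is Lipschitz and $\pi$-periodic, so Wirtinger's inequality gives
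$$0\ge q(G-tF,G-tF)=q(G,G)+t^2H\ge q(G,G).\qquad\square$$

### Proof of Theorem 6

We first build a process on an interval whose close pairs mostly belong to large clusters.

**Lemma 12** *There is a point process $\eta$ on $[0,1)$ whose first and second factorial moment measures are Lebesgue measure, whose factorial moment measures of all orders are finite and absolutely continuous, and which satisfies*
$$\int_{\mathbb R}\mathbb E\big(\eta([t,t+\ell])-1\big)_+\,dt=o(\ell^2)\qquad(\ell\downarrow0).\tag{18}$$

*Proof.* Let $n_0=0$. For $j\ge1$, let the $n_j$ be independent and uniform on $\{j^2,\dots,(j+1)^2-1\}$, and condition on this sequence. A *comb of level $j$* on a dyadic interval of length $2^{-n_{j-1}}$ consists of independent uniform points, one in each of its dyadic subintervals of length $2^{-n_j}$. Put $s=\sum_{j\ge1}2^{-n_j}<1$. Choose one of the following exclusive alternatives:

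- for each $j$ and each dyadic interval of length $2^{-n_{j-1}}$, with probability $4^{-n_j}$, $\eta$ is a comb of level $j$ on that interval;
- with probability $1-s$, $\eta$ is a single uniform point;
- otherwise $\eta$ is empty.

This is possible because the combs have total probability $\sum_j2^{n_{j-1}}4^{-n_j}\le s$.

Level $j$ contributes the constant $2^{-n_j}$ to the intensity, so the intensity is $1$. It contributes $1$ to the pair density at those pairs which share a dyadic interval of length $2^{-n_{j-1}}$ but none of length $2^{-n_j}$, and $0$ elsewhere. Each pair of distinct points has this property for exactly one $j$, so the pair density is $1$.

Level $j$ has probability at most $2^{-j^2}$, and its combs have at most $2^{4j}$ points. Hence all moments are finite. The factorial moment measures are absolutely continuous because this holds for each comb.

The contribution of level $j$ to (18) has two bounds. Bounding $(k-1)_+$ by $k$ gives $2^{-n_j}\ell$. Bounding it by $\binom k2$ gives $2^{n_j}\ell^3$, because $[t,t+\ell]$ can contain two points of the comb only if it contains a multiple of $2^{-n_j}$ lying in $(0,1)$.

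A given integer $n\ge1$ occurs among the $n_j$ with probability at most $n^{-1/2}$. So the integral in (18) is at most
$$\ell^2\sum_{n\ge1}n^{-1/2}\min\{2^n\ell,\,(2^n\ell)^{-1}\}.$$
The minima have sum at most $4$, and each tends to $0$ with $\ell$. Since $n^{-1/2}\to0$, the series tends to $0$. □

For $\theta=1$, take a Poisson process with the grains and intensities described next. For $\theta<1$, we fill independent cells as in [2].

Let $Z(i)=[-\frac12,\frac12]^d\cap e_i^\perp$, and fix $T>0$. For each $i$ with $p_i>0$, tile $\mathbb R^d$ by a grid of boxes with side $\delta_i=(cp_iT^{d-1})^{-1}$ in direction $e_i$ and side $T$ in the other directions. In each box, place germs of mark $i$ whose $i$-th coordinates form a rescaled copy of $\eta$, and whose other coordinates are uniform. Translate the whole $i$-th pattern by a vector uniform in one box. All these choices are independent.

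The resulting process is stationary. Given the translations, its first two moment measures are those of a Poisson process with $f=c$ and $Q=\sum p_i\delta_i$. The standing assumptions hold with $\Xi=Z$. Assertion a) follows because the cube has total curvature $\Phi_{d-2}(Z(i))=d-1$, and b) follows from Lemma 12.

For a box $b$ of the $i$-th grid, let $Y_b$ count its germs in $W_i:=(x-Z(i))_{\oplus r}$. For $r<1$, boundedly many boxes are involved. Summing over the boxes of all the grids,
$$(Y_r(x)-1)_+=\sum_b(Y_b-1)_++\Big(\sum_b\mathbf 1_{Y_b\ge1}-1\Big)_+.\tag{19}$$
The set $W_i$ has thickness $2r$ in direction $e_i$. Average over the translation in that direction and apply (18), with $\ell=2r/\delta_i$, to each column of boxes. This shows that the first sum in (19) has mean $o(r^2)$.

Given the translations, the indicators in (19) are independent. By the first two moments of $Y_b$, their means are
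$$m_b=cp_i\mathcal H^d(W_i\cap b)+O(r^2),$$
uniformly in the translations. Since $0\le\binom k2-(k-1)_+\le\binom k3$, the last term of (19) has conditional mean
$$\frac12\Big(\sum_bm_b\Big)^2-\frac12\sum_bm_b^2+O(r^3),\qquad\text{where }\sum_bm_b=2cr+O(r^2).$$

Two points $y,y'$ share a box of the $i$-th grid with probability
$$(1-|y_i-y_i'|/\delta_i)_+\prod_{l\ne i}(1-|y_l-y_l'|/T)_+.$$
Integrating over $W_i\times W_i$, we find for that grid
$$\mathbb E\sum_b\mathcal H^d(W_i\cap b)^2=4r^2\chi(T)+o(r^2),\qquad\chi(T):=\Big(\int_0^1\!\!\int_0^1\Big(1-\frac{|t-t'|}T\Big)_+dt\,dt'\Big)^{d-1}.$$
Hence $\mathcal O_r(x)\to c^2(1-|p|^2\chi(T))$. The function $\chi$ is continuous, with limit $0$ at $0$ and limit $1$ at $\infty$. So a suitable $T$ gives c). □

### Proof of Proposition 9

Let $L$ be a Haar-distributed lattice of covolume $1$ in $\mathbb R^2$, and let $\mathcal L$ be a uniform translate of it. Then $\mathcal L$ has intensity $1$. Siegel's mean value theorem for primitive vectors [19], after averaging over the translation, states that
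$$\mathbb E\sum_{z\in\mathcal L}\ \sum_{w\in L\text{ primitive}}F(z,w)=\frac6{\pi^2}\iint F(z,w)\,dz\,dw\qquad(F\ge0).\tag{20}$$
Every nonzero vector of $L$ is $nw$ for a unique $n\ge1$ and primitive $w$. Summing over $n$ shows that the second factorial moment measure of $\mathcal L$ is Lebesgue measure.

Let $Z(b)=\{(t,bt):|t|\le4\}$, and let $\varphi$ be a $C^1$ probability density supported in $[-1,1]$. For each $(a,b)\in\mathcal L$ with $|b|\le\varepsilon$, draw an independent $\xi$ with density $\varphi$, and place a germ with mark $b$ at $(\xi,a+b\xi)$. The process is second-order Poisson, with $Q$ uniform on $[-\varepsilon,\varepsilon]$ and $f(y,b)=2\varepsilon\varphi(y_1)$, and it satisfies the standing assumptions. For $|x_1|\le1$, the definitions give
$$\lambda=\int_{-\varepsilon}^\varepsilon\sqrt{1+b^2}\,db,\qquad\mathcal A_1=0,$$
and a rose without atoms.

Each grain contains the part of the line $y_2=a+by_1$ with $|y_1|\le3$. So for $|x_1|\le1$ and $r<1/12$ we have $Y_r(x)=\#(\mathcal L\cap W)$, where
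$$W=\{(a,b):|b|\le\varepsilon,\ |a+bx_1-x_2|\le r\sqrt{1+b^2}\},\qquad\mathcal H^2(W)=2r\lambda.$$
The convex hull of $W$ has area at most $4\varepsilon r\sqrt{1+\varepsilon^2}<1/2$. A nondegenerate triangle with vertices in $\mathcal L$ has area at least $1/2$, so $\mathcal L\cap W$ lies on a line. Thus $2(Y_r(x)-1)_+$ is the number of ordered pairs of consecutive points of this set. These are the pairs $z,\,z+nw\in W$, with $w$ primitive, such that $z+jw\notin W$ for $0<j<n$.

By (20),
$$\mathbb E(Y_r(x)-1)_+=\frac\theta2(2r\lambda)^2,\qquad\theta:=\frac6{\pi^2}\sum_{n\ge1}\frac{q_n}{n^2}.$$
Here $q_n$ is the probability that the $n-1$ equally spaced points between two independent uniform points of $W$ all lie outside $W$. By affine invariance, it depends on neither $r$ nor $x$.

Clearly $q_1=1$. The set $W$ contains the parallelogram $|b|\le\varepsilon$, $|a+bx_1-x_2|\le r$, which is convex and occupies a fraction at least $(1+\varepsilon^2)^{-1/2}$ of it. Hence $q_n\le\varepsilon^2$ for $n\ge2$, which gives the bounds on $\theta$. Since $\mathbb EY_r(x)=2r\lambda$ exactly, the bias is $-\theta\lambda^2r$. □

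## APPENDIX

### Balancing a rose of normals

The following lemma is a form of the radial isotropic position of Barthe [3] and Forster [13]. Franks [14] treats unequal $p_i$. We include a proof of the version we need.

**Lemma 13** *If $\mathcal R$ is $p$-balanced, then*
$$\sup_{A\in GL(d)}\iint[Au,Av]^2\,\mathcal R(du)\mathcal R(dv)\ge1-|p|^2.$$

*Proof.* Put $T_A=\int|Au|^{-2}\,Au\otimes Au\ \mathcal R(du)$. The double integral equals $1-\|T_A\|^2$, where $\|\cdot\|$ is the Hilbert–Schmidt norm.

Fix $\varepsilon>0$. There is $\delta\in(0,1)$ such that
$$\mathcal R(\{u:\operatorname{dist}(u,L)<\delta\})\le p_1+\dots+p_{\dim L}+\varepsilon$$
for every subspace $L$. Otherwise a limit of offending subspaces, as $\delta\to0$, would violate the balance condition.

Let $e^{t_1}\le\dots\le e^{t_d}$ be the singular values of $A$, and write $t(A)=(t_1,\dots,t_d)$. Let $L_j$ be spanned by the first $j$ right singular vectors. Then $|Au|\ge e^{t_{j+1}}\operatorname{dist}(u,L_j)$ for $0\le j<d$. Using the largest $j$ with $\operatorname{dist}(u,L_j)\ge\delta$, we get
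$$\log|Au|\ge\log\delta+t_1+\sum_{j=1}^{d-1}(t_{j+1}-t_j)\mathbf 1_{\operatorname{dist}(u,L_j)\ge\delta}.$$
Integration and summation by parts give
$$P(A):=\int\log|Au|\,\mathcal R(du)\ge\log\delta+\sum_ip_it_i-\varepsilon(t_d-t_1)\ge\log\delta-(|p|+2\varepsilon)|t(A)|.$$
Hence $P(A)+(|p|+3\varepsilon)|t(A)|$ has compact sublevel sets, and attains its minimum at some $A$.

The logarithmic majorization of the singular values of a product [4, Section III.4] implies $|t(BA)|\le|t(B)|+|t(A)|$. Take $B=e^{-sT_A}$ with $s\downarrow0$. Then $|t(B)|=s\|T_A\|$ and $P(BA)=P(A)-s\|T_A\|^2+o(s)$. Minimality forces $\|T_A\|\le|p|+3\varepsilon$, and $\varepsilon$ is arbitrary. □
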